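\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\b{\beta}
\def\e{\varepsilon}
\def\w{\omega}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\E{\mathcal{E}}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\bt}{bot}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\LARGE \bf The Critical Dispersion Ratio for Output Control of Linear Ensembles with Linear Parameter Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much parameter dispersion the ensemble $\dot X=\b AX+BU$ tolerates when only an output $Y=CX$ has to be steered. For arbitrary real matrices $A,B,C$ and $\b\in[\b_1,\b_2]\subset(0,\infty)$, we identify the number $\rho_*$ such that the output is uniformly ensemble controllable if $\b_2/\b_1<\rho_*$ and is not if $\b_2/\b_1>\rho_*$. The case of equality can go either way and is not decided here. The logarithm of $\rho_*$ is the smallest minimal index of a matrix of exponential sums built from the Markov parameters. We extend Forney's theorem on the sum of minimal indices to such matrices, whose frequencies may be incommensurate, and obtain a formula for $\rho_*$ in terms of minors. It follows that a finite $\rho_*$ is a root of a product of ratios of eigenvalue moduli. For intervals with the origin in their interior we give necessary and sufficient rank conditions. Examples show that output controllability is not a semialgebraic property of $(A,B,C)$, and that the smallest uncontrollable subensemble of a fixed four-dimensional system can be arbitrarily large.
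\end{abstract}

\section{Introduction}
Ensemble control asks for one open-loop input that steers a whole family of systems, as when a single pulse drives spins with different frequencies \cite{LK09,Li11}. Often only part of the state matters. One may care about positions and not velocities, or about differences between components and not their common value. Such a task should tolerate a wider spread of the parameter than control of the full state does. The question of this paper is how much wider.

For the full state the picture is clear. Li and Qi \cite{LQ} studied $\dot X=\b AX+BU$ with $\b$ in an interval $K$. When $0\notin K$ and $A$ is invertible and diagonalizable with real eigenvalues $\lambda_i$, they reduced controllability to finitely many rank conditions on the overlaps of the intervals $\lambda_iK$. More general parameter dependence and complex spectra are treated in \cite{HS14,LZT,DS,Sch21}. Output versions of the problem were considered by Sch\"onlein and Helmke \cite{SH16}, Dirr and Sch\"onlein \cite{DS}, and Danhane, Loh\'eac and Jungers \cite{DLJ}. These works, which are the closest to ours, give conditions for general parameter dependence. To our knowledge they do not determine the admissible intervals for the class in \cite{LQ} with an arbitrary output $Y=CX$.

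Rescaling time shows that, for $K=[\b_1,\b_2]\subset(0,\infty)$, only the ratio $\rho=\b_2/\b_1$ matters. Controllability passes to subintervals, so there is a critical ratio. We find it for all $A,B,C$, allowing Jordan blocks and complex or zero eigenvalues. It is governed by functional equations that link the outputs of different members, and so it depends on the multiplicative relations among the $|\lambda_i|$. Theorem~\ref{thm:ratio} shows that these equations are the only obstruction, except possibly at the critical ratio itself. Theorems~\ref{thm:sum} and~\ref{thm:formula} evaluate the infimum of their lengths.

Two ideas come from elsewhere. Producing a finitely supported solution by comparing a volume with a boundary is a known device for operators on amenable groups and quasicrystals \cite{Elek,KLS}. Minimal indices and the formula for their sum are due to Forney \cite{Forney75,Forney11} for polynomial matrices, which correspond to commensurate frequencies. With incommensurate frequencies a minimal basis need not exist, but we show that the formula survives. Its arithmetic counterpart is the absolute Siegel lemma of Roy and Thunder \cite{RT}.

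Section~\ref{sec:prelim} attaches a matrix of exponential sums to the ensemble. Section~\ref{sec:main} derives the controllability conditions, first for intervals across the origin and then for intervals away from it. Section~\ref{sec:examples} computes the critical ratio for three families.

\section{Preliminary Results on Output Control of Linear Ensembles}
\label{sec:prelim}
Let $K\subset\R$ be compact, and consider
\begin{equation}
\label{eq:sys}
\frac{d}{dt}X(t,\b)=\b AX(t,\b)+BU(t),\qquad Y(t,\b)=CX(t,\b),\qquad \b\in K,
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. We call \eqref{eq:sys} \emph{uniformly ensemble output controllable}, or simply \emph{output controllable}, if for every continuous initial state $X(0,\cdot)$, every continuous $Y_F:K\to\R^p$ and every $\e>0$ there are $T>0$ and a piecewise continuous $U$ with $\|Y(T,\cdot)-Y_F\|_\infty<\e$.

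An \emph{annihilator} is a row $\mu$ of $p$ finite complex measures on $K$ such that
\begin{equation}
\label{eq:ann}
\Big(\int_K\b^k\,d\mu(\b)\Big)CA^kB=0,\qquad k=0,1,2,\ldots
\end{equation}
The following is the standard dual form of the polynomial approximation criterion \cite{LQ,DS}.

\begin{proposition}
\label{prop:dual}
The system \eqref{eq:sys} is output controllable if and only if it has no nonzero annihilator, and then any $T>0$ can be used. If a nonzero annihilator has a bounded density, the required approximation fails even in the $L_1$ norm.
\end{proposition}
{\it Proof:} The outputs reached from zero at time $T$ are the functions $\int_0^TCe^{\b At}BU(T-t)\,dt$. A measure $\mu$ vanishes on all of them exactly when $\int_Kd\mu(\b)\,Ce^{\b At}B=0$ for $t\in[0,T]$. By Taylor expansion this is \eqref{eq:ann}, whatever $T$ is. The real and imaginary parts of an annihilator are annihilators, and a nonzero initial state only translates the reachable set. Both claims now follow from the Hahn--Banach and Riesz theorems. \hfill$\Box$

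Let $\E$ be the ring of finite sums $f(z)=\sum_af_a(z)e^{az}$ with $a\in\R$ and rational coefficients $f_a\in\C(z)$. This representation is unique. Let $\F$ be the fraction field of $\E$. The rank of a matrix over $\F$ is its rank at a generic point $z$. For a nonzero vector or matrix $f$ over $\E$, the numbers $a$ with $f_a\neq0$ are its \emph{frequencies}. We denote the largest by $\tp f$ and the smallest by $\bt f$. The \emph{leading coefficient} of $f$ is $f_{\tp f}$, and its \emph{width} is
$$w(f)=\tp f-\bt f.$$
For a nonzero scalar $g\in\E$ we have $\tp(gf)=\tp g+\tp f$, and likewise for $\bt$ and $w$.

Let $\Pi_\lambda$ be the spectral projection of $A$ for the eigenvalue $\lambda$. Let $\Omega$ consist of $\pm1$ and the numbers $\pm\lambda/|\lambda|$, where $\lambda$ runs over the nonzero eigenvalues. For $\w\in\Omega$ put
$$H_\w(z)=\sum_{\lambda\neq0,\ \lambda/|\lambda|=\w}|\lambda|^z\sum_{j=0}^{n-1}\binom zj\lambda^{-j}\,C(A-\lambda I)^j\Pi_\lambda B,$$
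an empty sum being zero. The binomial theorem gives
\begin{equation}
\label{eq:markov}
CA^kB=\sum_{\w\in\Omega}\w^kH_\w(k),\qquad k\geq n.
\end{equation}
The \emph{symbol} of \eqref{eq:sys} is the $p\times m'$ matrix $H=[H_\w]_{\w\in\Omega}$ formed by placing these blocks side by side. Zero columns play no role and are omitted in examples. Thus $H(z)=CA^zB$ when all eigenvalues are positive.

For a finite measure on a bounded subset of $(0,\infty)$, write $\hat\mu(z)=\int\b^z\,d\mu(\b)$ for $\mathrm{Re}\,z>0$. This function determines $\mu$, by uniqueness of the Fourier transform in the variable $\log\b$. The next two propositions pass between annihilators and the symbol.

\begin{proposition}
\label{prop:phase}
Let $G_\w$, $\w\in\Omega$, be holomorphic for $\mathrm{Re}\,z>0$ and satisfy $|G_\w(z)|\leq c(1+|z|)^ce^{c\,\mathrm{Re}\,z}$ for some $c>0$. If $\sum_\w\w^kG_\w(k)=0$ for all integers $k\geq n$, then every $G_\w$ is zero. In particular, if $K\subset(0,\infty)$, every annihilator satisfies $\hat\mu H=0$.
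\end{proposition}
{\it Proof:} The proof is in Appendix~\ref{app:phase}. \hfill$\Box$

\begin{proposition}
\label{prop:smooth}
Let $q\in\E^{1\times p}$ be nonzero, and let $0<\b_1<\b_2$ satisfy $\log(\b_2/\b_1)>w(q)$. There is a nonzero measure $\mu$ on $[\b_1,\b_2]$ with smooth density such that $\hat\mu=hq$ for a scalar entire function $h$, and $\int\b^kd\mu=0$ for $0\leq k<n$.
\end{proposition}
{\it Proof:} Choose a nonzero polynomial $P$ such that $Pq=\sum_a\tilde q_a(z)e^{az}$ has polynomial coefficients vanishing at $0,\ldots,n-1$. Choose a nonzero smooth $\phi$ supported in $[\log\b_1-\bt q,\ \log\b_2-\tp q]$. With $\partial=-d/dx$, the function $\nu(x)=\sum_a\tilde q_a(\partial)\phi(x-a)$ is supported in $[\log\b_1,\log\b_2]$, and
$$\int e^{zx}\nu(x)\,dx=P(z)q(z)\int e^{zx}\phi(x)\,dx.$$
Take for $\mu$ the image of $\nu\,dx$ under $\b=e^x$. \hfill$\Box$

\section{Output Controllability Conditions}
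\label{sec:main}

\subsection{Parameter Intervals across the Origin}
Here the size of the interval is irrelevant, and ranks decide the question. Put $H^\pm=[H_\w\pm H_{-\w}]_{\w\in\Omega}$.

\begin{theorem}
\label{thm:origin}
Let $K=[-\b_1,\b_2]$ with $\b_1,\b_2>0$. The system \eqref{eq:sys} is output controllable if and only if
$$\text{(i)}\ \ \rank(CB)=p,\qquad\qquad\text{(ii)}\ \ \rank H^+=\rank H^-=p.$$
\end{theorem}
{\it Proof:} For a measure $\mu$ on $K$, let $\mu_\pm$ be the image under $\b\mapsto|\b|$ of its restriction to $\{\pm\b>0\}$. By \eqref{eq:markov}, for $k\geq n$ the left side of \eqref{eq:ann} equals
\begin{equation}
\label{eq:pm}
\sum_\w\w^k\big(\hat\mu_+H_\w+\hat\mu_-H_{-\w}\big)(k).
\end{equation}

\noindent(Sufficiency) Let $\mu$ be an annihilator. Proposition~\ref{prop:phase} gives $\hat\mu_+H_\w+\hat\mu_-H_{-\w}=0$ for all $\w$. Adding and subtracting the equations for $\w$ and $-\w$ yields $(\hat\mu_+\pm\hat\mu_-)H^\pm=0$. By (ii), $\mu_+=\mu_-=0$, so $\mu=v\delta_0$ for a constant row $v$. The equation with $k=0$ reads $vCB=0$, and (i) gives $v=0$.

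\noindent(Necessity) If $vCB=0$ with $v\neq0$, then $v\delta_0$ is an annihilator. If (ii) fails, there are a sign $\sigma$ and a nonzero $q\in\E^{1\times p}$ with $qH^\sigma=0$. The interval $(0,\min\{\b_1,\b_2\}]$ contains intervals of arbitrarily large ratio, so Proposition~\ref{prop:smooth} provides a measure $\mu_+$ on it. Set $\mu_-=\sigma\mu_+$ and put no mass at zero. Then \eqref{eq:pm} vanishes, as do the moments of order less than $n$. We obtain a nonzero annihilator. \hfill$\Box$

\begin{remark}
For $C=I$, condition (i) says $\rank B=n$. If $A$ is invertible, (ii) then holds, because $\sum_\w\w^k(H_\w\pm H_{-\w})(k)=2A^kB$ for all large even or odd $k$, respectively. If $A$ is singular, a left null vector of $A$ annihilates $H^\pm$. This recovers \cite[Theorem 1]{LQ}.
\end{remark}

\subsection{Parameter Intervals away from the Origin}
From now on $K=[\b_1,\b_2]$ with $0<\b_1<\b_2$, and $\rho=\b_2/\b_1$. Negative intervals reduce to this case on replacing $(\b,A)$ by $(-\b,-A)$, which only permutes the blocks of $H$.

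\begin{example}[A Motivating Example]
\label{ex:mot}
\rm Let $b>2$ and
$$A=\diag(1,2,b),\qquad B=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad C=\begin{bmatrix}-1&1&0\\-1&0&1\end{bmatrix}.$$
By \cite{LQ}, the state is controllable exactly when $K$, $2K$ and $bK$ are disjoint, that is, when $\rho<\min\{2,b/2\}$. The outputs reached from zero are
$$y_1(\b)=f(2\b)-f(\b),\qquad y_2(\b)=f(b\b)-f(\b),\qquad f(\sigma)=\int_0^Te^{\sigma t}U(T-t)\,dt.$$

(Case I: $b=3$) Every such output satisfies $y_1(3\b)-y_1(\b)=y_2(2\b)-y_2(\b)$. This constrains the output on $K$ once $\rho\geq3$.

(Case II: $b=4$) Now $y_2(\b)=y_1(\b)+y_1(2\b)$, which is a constraint once $\rho\geq2$.

We shall see that $3$ and $2$ are the critical ratios. So moving the third eigenvalue from $3$ to $4$ helps the state and hurts the output. The symbol is $H=(2^z-1,\ b^z-1)'$, and the two equations correspond to its left null vectors $(3^z-1,\ 1-2^z)$ and $(1+2^z,\ -1)$, of widths $\log3$ and $\log2$. \hfill$\Box$
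\end{example}

\subsubsection{The Critical Ratio}
A \emph{relation} is a nonzero $q\in\E^{1\times p}$ with $qH=0$. Define $\rho_*\in[1,\infty]$ by
$$\log\rho_*=\inf\{w(q):q\text{ is a relation}\}.$$
Thus $\rho_*=\infty$ exactly when $\rank H=p$.

The frequencies of $H$ may generate a dense subgroup of $\R$, so we count dimensions on discrete pieces of such a group. Given a finite set $S\subset\R$, choose rationally independent positive numbers $\gamma_0,\ldots,\gamma_d$, with $d\geq1$, whose integer span contains $S$. Put
$$\Lambda_N=\Big\{\sum_{i=0}^dn_i\gamma_i:\ n_i\in\mathbb Z,\ |n_1|,\ldots,|n_d|\leq N\Big\},\qquad\kappa_N=\frac{(2N+1)^d}{\gamma_0}.$$
The integer $n_0$ is unrestricted. There is an integer $c$ with $\Lambda_N\pm S\subset\Lambda_{N+c}$ for all $N$. For each fixed integer $j$,
\begin{equation}
\label{eq:weyl}
\#(\Lambda_{N+j}\cap I)=\kappa_N\big(|I|+o(1)\big)\qquad(N\to\infty),
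\end{equation}
uniformly over intervals $I$ of bounded length. To see this, fix $n_2,\ldots,n_d$ and use the equidistribution of $n_1\gamma_1$ modulo $\gamma_0$, which is uniform over arcs.

\begin{theorem}
\label{thm:ratio}
Let $A,B,C$ be arbitrary real matrices as in \eqref{eq:sys}, and let $K=[\b_1,\b_2]\subset(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\rho<\rho_*$, the system is output controllable in every time $T>0$.
\item[(ii)] If $\rho>\rho_*$, it is not output controllable, even in the $L_1$ norm. If in addition $A$ is diagonalizable over $\C$, output controllability already fails on a finite subset of $K$.
\end{enumerate}
\end{theorem}
{\it Proof:} Let $L=\log\rho$.

\noindent(Part (i)) Suppose that $\mu\neq0$ is an annihilator, and let $\e>0$. We construct a relation of width at most $L+\e$. This gives $\rho\geq\rho_*$, and (i) follows from Proposition~\ref{prop:dual}. We may assume $H\neq0$. Write $H=\sum_{a\in S}M_a(z)e^{az}$, where $S$ is the set of frequencies and the $M_a$ are polynomial matrices.

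{\it Step 1: a delay-differential equation.} Let $\b_0$ be the least point of the support of $\mu$, and let $\nu$ be the image of $\mu$ under $x=\log(\b/\b_0)$. The support of $\nu$ contains $0$ and lies in $[0,L]$. By Proposition~\ref{prop:phase}, $\big(\int e^{zx}d\nu\big)H(z)=0$. Under this transform, multiplication by $z$ corresponds to $\partial=-d/dx$ and multiplication by $e^{az}$ to translation by $a$. Hence, in the sense of distributions,
\begin{equation}
\label{eq:dde}
\sum_{a\in S}\nu(\cdot-a)M_a(\partial)=0,
\end{equation}
where the entries of $M_a(\partial)$ act on the components of $\nu$.

{\it Step 2: removal of the derivatives.} Let $\mathcal G$ be the space of germs of distributions at $0$. It is a $\C[z]$-module, with $z$ acting as $\partial$. For $x\in\R$ let $\nu_x\in\mathcal G^{1\times p}$ be the germ of $\nu(\cdot+x)$. Then \eqref{eq:dde} says that $\sum_a\nu_{x-a}M_a=0$ for every $x$.

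Some component $g$ of $\nu_0$ is nonzero, and it vanishes to the left of $0$. No nonzero polynomial $P$ satisfies $P(\partial)g=0$, since $g$ would then be analytic and hence zero. Therefore $g$ remains nonzero in the vector space $\C(z)\otimes_{\C[z]}\mathcal G$. A linear functional on this space gives a $\C[z]$-linear map $\varphi:\mathcal G\to\C(z)$ with $\varphi(g)=1$. Define $f(x)=\varphi(\nu_x)\in\C(z)^{1\times p}$, applying $\varphi$ to each component. Then
\begin{equation}
\label{eq:diff}
f(0)\neq0,\qquad f=0\ \text{outside }[0,L],\qquad\sum_{a\in S}f(x-a)M_a=0\quad(x\in\R).
\end{equation}
No regularity of $f$ in $x$ will be needed.

{\it Step 3: a finitely supported solution.} For $t\in\Lambda_N\cap[0,\e]$ put
$$q_t=\sum_{x\in\Lambda_N}f(x-t)e^{xz}.$$
This sum is finite, its frequencies lie in $[0,L+\e]$, and $\bt q_t=t$. The $q_t$ are therefore linearly independent over $\C(z)$. The coefficient of $e^{yz}$ in $q_tH$ is the sum of $f(y-a-t)M_a$ over those $a\in S$ with $y-a\in\Lambda_N$. If $y\in\Lambda_{N-c}$, every $a\in S$ occurs, and the sum is zero by \eqref{eq:diff}. So the frequencies of $q_tH$ lie in
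$$D_N=(\Lambda_{N+c}\setminus\Lambda_{N-c})\cap[\bt H,\ \tp H+L+\e].$$
By \eqref{eq:weyl}, $\#D_N=o(\kappa_N)$, while $\#(\Lambda_N\cap[0,\e])=\kappa_N(\e+o(1))$. For large $N$ we thus have
\begin{equation}
\label{eq:N}
\#(\Lambda_N\cap[0,\e])>m'\,\#D_N.
\end{equation}
The vectors $q_tH$ lie in a space of dimension $m'\,\#D_N$ over $\C(z)$, so they are dependent. The corresponding combination of the $q_t$ is a relation of width at most $L+\e$.

\noindent(Part (ii)) Take a relation $q$ with $w(q)<L$. By \eqref{eq:markov}, the measure given by Proposition~\ref{prop:smooth} is an annihilator, and its density is bounded. Proposition~\ref{prop:dual} gives the first claim.

If $A$ is diagonalizable, the $M_a$ are constant and \eqref{eq:markov} holds for all $k\geq1$. The equation $qH=0$ is then a linear system over $\C$ for the coefficients of $q$, so we may take them to be constant. Multiply $q$ by $e^{az}(e^{\e z}-1)$, with $a$ and a small $\e>0$ chosen so that all frequencies lie in $\log K$. The result is $\hat\mu$ for a nonzero finitely supported measure on $K$ of total mass zero. This measure is an annihilator. \hfill$\Box$

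\begin{remark}[A Finite Test with a Margin]
Fix $L,\e>0$ and any $N\geq c$ satisfying \eqref{eq:N}, a condition that involves $H$ only through $S$ and $m'$. On vectors with frequencies in $\Lambda_N\cap[0,L+\e]$, the map $q\mapsto qH$ is a finite matrix over $\C(z)$. If this map is injective, the proof shows that the system is output controllable whenever $\log\rho\leq L$. Otherwise it is not output controllable whenever $\log\rho>L+\e$.
\end{remark}

\begin{remark}[The Case $\rho=\rho_*$]
\label{rmk:equal}
Both outcomes occur. Example~\ref{ex:mot} with $b=3$ is not output controllable on $[1,3]$. On the other hand, let $A=\left[\begin{smallmatrix}1&1&0\\0&1&0\\0&0&2\end{smallmatrix}\right]$, $B=(0,1,1)'$ and $Y=(x_1,x_3)'$. Then $H=(z,2^z)'$, the relations are the multiples of $(2^z,-z)$ by nonzero elements of $\E$, and $\rho_*=2$. In the variable $x=\log\b$, an annihilator $(\nu_1,\nu_2)$ on $[1,2]$ satisfies $d\nu_1/dx=\nu_2(\cdot-\log2)$. Comparing supports shows that both sides are a multiple of $\delta_{\log2}$. The left side has total mass zero, so $\nu_1=\nu_2=0$. This system is output controllable at its critical ratio.
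\end{remark}

\subsubsection{Minimal Indices and the Value of $\rho_*$}
The infimum defining $\rho_*$ runs over relations with any number of terms, and it need not be attained (Example~\ref{ex:diff}). We evaluate it by means of an identity for subspaces.

Let $V\subset\F^{1\times p}$ be a subspace of dimension $s\geq1$. For $1\leq j\leq s$, its $j$th \emph{minimal index} $\ell_j(V)$ is the infimum of all $L$ such that $V\cap\E^{1\times p}$ contains $j$ vectors of width at most $L$ that are independent over $\F$. A \emph{Pl\"ucker vector} of $V$ is the vector of $s\times s$ minors of a basis. It is unique up to a nonzero factor in $\F$. The \emph{degree} $\deg V$ is the least width of a Pl\"ucker vector with entries in $\E$.

The degree exists and is found by one greatest common divisor computation. For a finitely generated subgroup $\Gamma\subset\R$, let $\E_\Gamma$ be the ring of sums with frequencies in $\Gamma$. It is a Laurent polynomial ring over $\C(z)$, and so has unique factorization.

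\begin{proposition}
\label{prop:deg}
Take a basis of $V$ over some $\E_\Gamma$, and let $\pi$ be its vector of maximal minors divided by their greatest common divisor in $\E_\Gamma$. Every Pl\"ucker vector of $V$ over $\E$ is $g\pi$ with $g\in\E$. Hence $\deg V=w(\pi)\in\Gamma$.
\end{proposition}
{\it Proof:} Let $\tilde\pi$ be such a vector. Write $\tilde\pi=\sum_ae^{az}\pi^{(a)}$, with the $\pi^{(a)}$ over $\E_\Gamma$ and the $a$ in distinct cosets of $\Gamma$. The identities $\tilde\pi_I\pi_J=\tilde\pi_J\pi_I$ between entries hold for each coset separately. So $\pi^{(a)}=g^{(a)}\pi$ with $g^{(a)}$ in the fraction field of $\E_\Gamma$. The entries of $\pi$ are coprime, so $g^{(a)}\in\E_\Gamma$. Finally, $w(g\pi)=w(g)+w(\pi)$. \hfill$\Box$

If $V$ is the left kernel of a $p\times(p-s)$ matrix of full column rank, the maximal minors of that matrix also form a Pl\"ucker vector of $V$, up to order and signs. Thus the degree of the left kernel of $H$ can be read from a maximal independent set of columns of $H$. We also need a dimension estimate.

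\begin{proposition}
\label{prop:count}
Let $E$ be a $\C(z)$-linear space of row vectors over $\E$, all with frequencies in a finite set $\Sigma$. Let $e$ be the dimension of the $\C(z)$-span of their leading coefficients. There are $f_1,\ldots,f_e\in E$, independent over $\F$, such that $\tp f_1\leq\cdots\leq\tp f_e$ and
$$\dim_{\C(z)}E\leq\sum_{j=1}^e\#\{a\in\Sigma:a\geq\tp f_j\}.$$
\end{proposition}
{\it Proof:} For $a\in\Sigma$, let $E_a$ consist of the elements of $E$ with no frequency above $a$, and let $T_a$ be the span of their leading coefficients. Taking the coefficient of $e^{az}$ maps $E_a$ into $T_a$. The kernel is the preceding space of the chain, or zero for the least $a$. Hence $\dim E\leq\sum_a\dim T_a$.

Going through $\Sigma$ in increasing order, choose elements $f_j$ whose leading coefficients extend the basis already chosen to a basis of $T_a$. Then $\dim T_a=\#\{j:\tp f_j\leq a\}$, which gives the estimate. Some maximal minor of the matrix with rows $f_j$ has a nonzero coefficient at the frequency $\sum_j\tp f_j$, so the $f_j$ are independent over $\F$. \hfill$\Box$

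\begin{theorem}
\label{thm:sum}
Every subspace $V\subset\F^{1\times p}$ of dimension $s\geq1$ satisfies
$$\ell_1(V)+\cdots+\ell_s(V)=\deg V.$$
\end{theorem}
{\it Proof:} Write $\ell_j=\ell_j(V)$ and $r=p-s$. If $r=0$, both sides are zero, so let $r\geq1$.

\noindent(Lower bound) Given $\e>0$, choose successively independent vectors $q_j\in V\cap\E^{1\times p}$ with $w(q_j)\leq\ell_j+\e$. Their maximal minors have all frequencies in $[\sum\bt q_j,\sum\tp q_j]$. Hence $\deg V\leq\sum\ell_j+s\e$.

\noindent(Upper bound) We first normalize the equations of $V$. Write $V$ as the left kernel of a $p\times r$ matrix $G_0$ over $\E$. Among its nonsingular $r\times r$ submatrices, choose $G_1$ so that $\tau=\tp\det G_1$ is largest, and put
$$G=e^{-\tau z}G_0\,\mathrm{adj}\,G_1.$$
The left kernel of $G$ is $V$. By Cramer's rule, each entry of $G_0\,\mathrm{adj}\,G_1$ is zero or, up to sign, a maximal minor of $G_0$. Thus $G$ has no positive frequency. It contains the submatrix $\Delta I_r$, where $\Delta=e^{-\tau z}\det G_1$ and $\tp\Delta=0$. So the vector of maximal minors of $G$ has largest frequency exactly $0$. By Proposition~\ref{prop:deg}, this vector is $g\pi$, where
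$$g\in\E,\qquad w(\pi)=\deg V,\qquad\tp g=-\tp\pi.$$

Let $Q$ be any $r\times p$ matrix over $\E$ with nonnegative frequencies and $\det(QG)\neq0$. The Cauchy--Binet formula gives $\det(QG)=g\sum_IQ_I\pi_I$, where the $Q_I$ are the maximal minors of $Q$. The sum is nonzero, and all its frequencies are at least $\bt\pi$. Therefore
\begin{equation}
\label{eq:det}
\tp\det(QG)\geq-\tp\pi+\bt\pi=-\deg V.
\end{equation}

Now fix $L>\ell_s$, and form the sets $\Lambda_N$ from the frequencies of $G$. Let $E_N$ be the space of all $q\in\E^{1\times p}$ with frequencies in $\Lambda_N\cap[0,L]$. With dimensions taken over $\C(z)$,
\begin{equation}
\label{eq:rn}
\kappa_N\big(pL+o(1)\big)=\dim E_N=\dim(E_N\cap V)+\dim(E_NG).
\end{equation}

Apply Proposition~\ref{prop:count} to $E_N\cap V$. Here $e\leq s$. The vectors $f_1,\ldots,f_j$ have nonnegative frequencies, so their widths are at most $\tp f_j$. Hence $\tp f_j\geq\ell_j$, and \eqref{eq:weyl} gives
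\begin{equation}
\label{eq:ker}
\dim(E_N\cap V)\leq\sum_{j=1}^s\#(\Lambda_N\cap[\ell_j,L])=\kappa_N\Big(sL-\sum_{j=1}^s\ell_j+o(1)\Big).
\end{equation}

Next apply Proposition~\ref{prop:count} to $E_NG$, whose frequencies lie in $\Lambda_{N+c}\cap[\bt G,L]$. Since $0\in\Lambda_N$, this space contains the rows of $\Delta I_r$, so $e=r$. The resulting $f_1,\ldots,f_r$ are the rows of a matrix $QG$ to which \eqref{eq:det} applies. Thus $\sum_j\tp f_j\geq\tp\det(QG)\geq-\deg V$. By the uniformity in \eqref{eq:weyl},
\begin{equation}
\label{eq:im}
\dim(E_NG)\leq\sum_{j=1}^r\#(\Lambda_{N+c}\cap[\tp f_j,L])\leq\kappa_N\big(rL+\deg V+o(1)\big).
\end{equation}
Insert \eqref{eq:ker} and \eqref{eq:im} in \eqref{eq:rn}, divide by $\kappa_N$ and let $N\to\infty$. The terms in $L$ cancel, leaving $\sum\ell_j\leq\deg V$. \hfill$\Box$

\begin{theorem}
\label{thm:formula}
Suppose that $s=p-\rank H\geq1$, and let $V\subset\F^{1\times p}$ be the left kernel of $H$. Then
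\begin{equation}
\label{eq:formula}
\log\rho_*=\min_{0\neq W\subset V}\frac{\deg W}{\dim W},
\end{equation}
where the minimum is over subspaces and is attained. In particular, $\log\rho_*\leq(\deg V)/s$, with equality if $s=1$. Moreover, for some integer $1\leq t\leq s$, the number $\rho_*^{\,t}$ is a finite product of ratios $|\lambda/\lambda'|$ of nonzero eigenvalues of $A$.
\end{theorem}
{\it Proof:} By definition, $\log\rho_*=\ell_1(V)$. For $W\subset V$, every $\ell_j(W)$ is at least $\ell_1(V)$. Theorem~\ref{thm:sum} therefore gives $\deg W\geq\ell_1(V)\dim W$.

Let $t$ be the number of indices of $V$ equal to $\ell_1(V)$. Choose $L$ with $\ell_1(V)<L<\ell_{t+1}(V)$, where $\ell_{s+1}=\infty$. Let $W$ be the span of all relations of width at most $L$. Then $\dim W=t$, and all indices of $W$ equal $\ell_1(V)$. By Theorem~\ref{thm:sum}, $\deg W=t\,\ell_1(V)$, which proves \eqref{eq:formula}.

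Let $\Gamma$ be the group generated by the numbers $\log|\lambda/\lambda'|$. The frequencies of $H$ lie in one coset of $\Gamma$. If a relation is split according to the cosets of its frequencies, each part is therefore a relation, of no larger width. After multiplying these parts by exponentials, we see that $W$ has a basis over $\E_\Gamma$. Proposition~\ref{prop:deg} gives $t\log\rho_*\in\Gamma$. \hfill$\Box$

Thus a given $A$ admits only countably many critical ratios as $B$ and $C$ vary. If $A$ has rational entries, the finite ones are algebraic numbers.

\begin{remark}[Certificates]
Let $q_1,\ldots,q_s$ be independent relations, ordered by increasing width, and let $\eta=\sum_jw(q_j)-\deg V$. Since $w(q_j)\geq\ell_j(V)$, Theorem~\ref{thm:sum} gives
$$w(q_1)-\eta\leq\log\rho_*\leq w(q_1),$$
and shows that $\eta$ can be made arbitrarily small. So for every $\rho<\rho_*$, some $s$ relations certify that the ensemble \emph{is} output controllable.
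\end{remark}

\begin{remark}[The Higher Indices]
If $j<s$ and $\log\rho<\ell_{j+1}(V)$, some $p-j$ of the outputs are controllable. Choose $L$ strictly between these two numbers. The relations of width at most $L$ span a space $W$ of dimension at most $j$. Delete $j$ outputs onto whose coordinates $W$ projects injectively. A relation among the remaining outputs, padded with zeros, lies outside $W$ and so has width greater than $L$. Theorem~\ref{thm:ratio} applies.
\end{remark}

\section{Critical Ratios of Particular Ensembles}
\label{sec:examples}

\begin{example}[One More Output than Inputs]
\rm Let $A=\diag(\lambda_1,\ldots,\lambda_n)$ with $0<\lambda_1<\cdots<\lambda_n$, and let $p=m+1\leq n$. Suppose that the first $m$ rows of $B$ are independent, and so are the last $m$. For all $C$ outside a proper algebraic subset,
$$\rho_*=\frac{\lambda_n\lambda_{n-1}\cdots\lambda_{n-m+1}}{\lambda_1\lambda_2\cdots\lambda_m}.$$
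To see this, regard the $\lambda_i^z$ as monomials on the complex torus whose character group is generated by the $\log\lambda_i$. At each point of the torus, $\diag(\lambda_i^z)B$ has rank $m$. The complex matrices $C$ for which $H=C\diag(\lambda_i^z)B$ has smaller rank at that point form a set of codimension two. By counting dimensions, for generic $C$ the maximal minors of $H$ vanish together on no hypersurface of the torus, so they are coprime. By the Cauchy--Binet formula, their extreme frequencies are the logarithms of the numerator and denominator above. Theorem~\ref{thm:formula} applies with $s=1$. \hfill$\Box$
\end{example}

\begin{example}[No Finite Algebraic Test]
\rm Return to Example~\ref{ex:mot}, where $H=(2^z-1,\ b^z-1)'$ and $s=1$. If $\log_2b$ is irrational, the entries are coprime. If $\log_2b=u/v$ in lowest terms, their greatest common divisor is $2^{z/v}-1$. Hence
$$\rho_*=\begin{cases}b,&\log_2b\text{ irrational},\\ 2^{-1/v}\,b,&\log_2b=u/v.\end{cases}$$
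This gives the values $3$ and $2$ announced earlier.

Now fix $K=[1,3]$ and let $b>3$ vary, so that $\rho_*\neq3$. Output controllability fails exactly when $b=2^{u/v}$ with $u,v$ coprime and $u=\lceil v\log_23\rceil$. Every prime $v\geq3$ gives such a value, because $v<u<2v$. The uncontrollable values of $b$ thus form a countably infinite set, which cannot be semialgebraic. By the Tarski--Seidenberg theorem, no fixed finite combination of rank conditions and polynomial inequalities in the entries and eigenvalues describes output controllability, even for $(n,m,p)=(3,1,2)$. In this sense \cite[Theorem 2]{LQ} has no analogue for outputs. \hfill$\Box$
\end{example}

\begin{example}[Control of Differences]
\label{ex:diff}
\rm Let $p\geq2$, $A=\diag(\lambda_0,\ldots,\lambda_p)$ with $0<\lambda_0<\cdots<\lambda_p$, $B=(1,\ldots,1)'$, and $y_i=x_i-x_{i-1}$ for $1\leq i\leq p$. Put $d_i=\log(\lambda_i/\lambda_{i-1})$. Starting from $d^{(0)}=d$, obtain $d^{(k+1)}$ from $d^{(k)}$ by keeping one smallest entry $\delta_k$ and subtracting it from all the others. Then
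\begin{equation}
\label{eq:sub}
\log\rho_*=\delta_0+\delta_1+\delta_2+\cdots.
\end{equation}
The first term alone is the threshold for the state. This fully subtractive algorithm is known from circle percolation \cite{MN} and from the Fine--Wilf theorem for several periods \cite{CMR}, and the reduction below is of the same kind.

Let $q$ be a relation with frequencies in $[0,L]$, and put $(g_0,\ldots,g_p)=qC$. Then $\sum g_j=0$ and $\sum g_j\lambda_j^z=0$. The sums
$$\psi_i=\lambda_i^{-z}\sum_{j<i}g_j\lambda_j^z=-\lambda_i^{-z}\sum_{j\geq i}g_j\lambda_j^z,\qquad1\leq i\leq p,$$
satisfy $g_j=e^{d_{j+1}z}\psi_{j+1}-\psi_j$, where the terms $\psi_0$ and $\psi_{p+1}$ are omitted. These formulas give a bijection between such relations and the nonzero solutions of
\begin{equation}
\label{eq:psi}
\sum_{i=1}^p\psi_i\,(e^{d_iz}-1)=0,\qquad\text{the frequencies of $\psi_i$ lying in }[0,L-d_i].
\end{equation}
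For any $d$ with nonnegative entries, let $\ell(d)$ be the infimum of the $L$ for which \eqref{eq:psi} has a nonzero solution. It is symmetric in the $d_i$, and it is zero if some $d_i=0$.

Suppose that $d_1>0$ is a smallest entry. For $i\geq2$, substitute
$$e^{d_iz}-1=e^{d_1z}(e^{(d_i-d_1)z}-1)+(e^{d_1z}-1),$$
and replace $\psi_1$ by $\tilde\psi_1=e^{-d_1z}\sum_i\psi_i$. This gives the equation in \eqref{eq:psi} for $d^{(1)}$. The frequencies of $\tilde\psi_1$ are at most $L-2d_1$, and the new equation forces them to be nonnegative. Conversely, $\psi_1=e^{d_1z}\tilde\psi_1-\sum_{i\geq2}\psi_i$ has its frequencies in $[0,L-d_1]$. Solutions for $(d,L)$ thus correspond to solutions for $(d^{(1)},L-d_1)$, and $\ell(d)=\delta_0+\ell(d^{(1)})$.

If some $\delta_k$ is zero, \eqref{eq:sub} follows. Otherwise $\sum\delta_k\leq\sum d_i$, so $\delta_k\to0$ and $\delta_{k+1}<\delta_k$ infinitely often. For such $k$, both numbers are entries of $d^{(k+1)}$. The solution $\psi_i=e^{d_jz}-1$, $\psi_j=1-e^{d_iz}$ shows that $\ell(d)\leq d_i+d_j$ for $i\neq j$. Hence $\ell(d^{(k+1)})\leq2\delta_k$ for these $k$, and \eqref{eq:sub} follows again.

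For $p=3$, each step lowers the sum of the entries by $2\delta_k$. So $\rho_*\leq\sqrt{\lambda_3/\lambda_0}$, with equality exactly when $d^{(k)}\to0$. After a linear change of coordinates, such directions $d$ lie in the fractal known as the Rauzy gasket \cite{AS,AHS}. For instance, let $\theta>0$ satisfy $\theta+\theta^2+\theta^3=1$, and take $d=(1,\ 1+\theta,\ 1+\theta+\theta^2)$. Then $d^{(1)}$ is a permutation of $\theta d$, and
$$\log\rho_*=\frac1{1-\theta}=\frac{3+2\theta+\theta^2}{2}.$$
As $\theta$ is a cubic irrational, this number is not in $\Gamma=\mathbb Z+\mathbb Z\theta+\mathbb Z\theta^2$. So the exponent $t$ in Theorem~\ref{thm:formula} cannot always be one. Splitting by cosets also shows that no relation has width $\log\rho_*$.

For this system and any $\rho>\rho_*$, some finite subensemble is not output controllable, by Theorem~\ref{thm:ratio}. Its least possible size tends to infinity as $\rho\downarrow\rho_*$. Indeed, an annihilator on at most $M$ points gives a relation $\hat\mu$ with at most $M$ frequencies. Join two of them if they differ by some $\log(\lambda_i/\lambda_j)$. Each connected component carries a relation. Its width lies in $(\log\rho_*,\log\rho]$ and in a finite subset of $\Gamma$ that depends only on $M$. This is impossible for $\rho$ close to $\rho_*$. \hfill$\Box$
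\end{example}

\section{CONCLUSIONS}
For ensembles whose drift is linear in the parameter, we characterized output controllability on every interval with the origin in its interior, and on every interval away from the origin whose ratio differs from $\rho_*$. The critical ratio is given by the first minimal index of the symbol, and the minimal indices add up to a degree computed from minors, whether or not the frequencies are commensurate. The case $\rho=\rho_*$ remains open in general. Remark~\ref{rmk:equal} and Example~\ref{ex:diff} indicate that it involves both the Jordan structure of $A$ and annihilators with infinite support.

\section{APPENDIX}

\subsection{Proof of Proposition \ref{prop:phase}}
\label{app:phase}
It suffices to treat scalar functions. Discard the $G_\w$ that vanish identically, and suppose that some remain. Choose $\theta_0$ with $-e^{i\theta_0}\notin\Omega$, and write $\w=e^{i(\theta_0+\theta_\w)}$ with $|\theta_\w|<\pi$. The function $G(z)=\sum_\w e^{i\theta_\w z}G_\w(z)$ vanishes at $n,n+1,\ldots$ and is of exponential type on $\mathrm{Re}\,z\geq n$. On the line $z=n+iy$ it is $O(e^{\tau|y|})$ for some $\tau<\pi$. By (a) below, $G=0$.

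Let $\w$ have the smallest $\theta_\w$ among the remaining terms. Then
$$G_\w(z)=-\sum_{\w'\neq\w}e^{i(\theta_{\w'}-\theta_\w)z}G_{\w'}(z),$$
so $G_\w(n+iy)$ decays exponentially as $y\to+\infty$. But $G_\w(z)(1+z)^{-c}e^{-cz}$ is bounded on $\mathrm{Re}\,z\geq n$ and is not identically zero. This contradicts (b) below.

The last assertion follows from \eqref{eq:ann} and \eqref{eq:markov} on taking $G_\w=\hat\mu H_\w$. \hfill$\Box$

\subsection{Two Uniqueness Theorems \cite{Boas}}
Let $F$ be holomorphic in a neighborhood of the half-plane $\mathrm{Re}\,z\geq0$.

(a) (Carlson) Suppose that $|F(z)|\leq ce^{c|z|}$ on the half-plane, that $F(iy)=O(e^{\tau|y|})$ for some $\tau<\pi$, and that $F(k)=0$ for $k=0,1,2,\ldots$ Then $F=0$.

(b) If $F$ is bounded on the half-plane and is not identically zero, then
$$\int_{-\infty}^\infty\frac{\log|F(iy)|}{1+y^2}\,dy>-\infty.$$

\end{document}
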